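# Auditing Average Queries for Disclosure of the Median: Parity, Ties and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the answers to average queries fully disclose the median of $n$ bounded real values. If the stored values are distinct, the problem is solvable in polynomial time for odd $n$. For even $n$, where the median is the mean of the two middle values, it is coNP-complete. If no value occurs more than $c$ times, any single order statistic can be audited with $O(n^c)$ linear programs. Under the Strong Exponential Time Hypothesis, the exponent is optimal up to an additive constant. For distinct values, we also give a polynomial-time simulatable online auditor for any single order statistic. Finally, we classify the complexity of offline auditing for linear combinations of quantiles and tail sums at finitely many fixed levels.

**Keywords:** Privacy, query auditing, offline auditor, simulatable auditor, median, order statistics, statistical database.

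## 1 Introduction

A query auditor examines the aggregate queries posed to a statistical database and decides whether their answers reveal a secret. Traditionally, the secret is the value of one record. Thong and Buttyán [14] studied a setting in which the secret is itself an aggregate. The values lie in a bounded interval, the querier asks for averages, and the maximum must be protected. They showed that full disclosure of the maximum can be detected by linear programming.

Their motivation was a database of one patient's sensor readings, where an aggregate may say more about health than any single reading. The same concern applies to the median. A high maximum blood pressure may be a measurement error, whereas a high median indicates a lasting condition. To our knowledge, the complexity of auditing average queries for disclosure of the median has not been studied.

The median can be disclosed in ways that have no counterpart for the maximum. Let three values lie in $[0,100]$, and suppose that the average of the first two and the average of all three are both 50. Then the median is 50, although the attacker cannot tell which record is above it. With ties, larger groups of records can balance each other in this way. Moreover, the auditor of [14] computes the largest value of the secret that is consistent with the answers, and for the median this is NP-hard.

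More specifically, we prove the following results, all in the full disclosure model.

- If no value occurs more than $c$ times, the $k$-th smallest value can be audited with $O(n^c)$ linear programs, for every $k$ (Theorem 1). Under the Strong Exponential Time Hypothesis (SETH), no auditor has running time exponent below $c$, for any fixed $c\ge2$ (Theorem 3).
- For distinct values, the $k$-th smallest value has a polynomial-time simulatable auditor that denies only when simulatability forces it to (Theorem 2).
- For even $n$, auditing the median is coNP-complete even if the values are distinct (Theorem 4).
- Combinations of quantiles and tail sums at fixed levels fall into three classes, which can be read off from their coefficients (Theorem 5). For instance, the interquartile range and the trimmed mean are coNP-complete to audit even for distinct values.

Section 2 fixes the terminology, Section 3 reviews earlier work, and Section 4 contains the auditors and the lower bounds.

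## 2 Query Auditing Problems

The database is a vector $x\in[\alpha,\beta]^n$, where $\alpha<\beta$ are public. An AVG query specifies a non-empty set $Q\subseteq[n]$, and its answer is $\mathrm{avg}_Q(x)=\sum_{j\in Q}x_j/|Q|$. After queries $Q_1,\dots,Q_t$ with answers $a_1,\dots,a_t$, the consistent databases form the polytope

$$P=\{y\in[\alpha,\beta]^n:\ \mathrm{avg}_{Q_i}(y)=a_i \text{ for } 1\le i\le t\}.$$

We write $y_{(1)}\le\dots\le y_{(n)}$ for the sorted entries of $y$. The median is $y_{((n+1)/2)}$ for odd $n$, and $(y_{(n/2)}+y_{(n/2+1)})/2$ for even $n$.

**Definition 1** *An aggregate $g$ is (fully) disclosed if it is constant on $P$. Record $j$ is determined if $y_j$ is constant on $P$.*

An offline auditor receives the bounds, the queries and the answers, and decides whether $g$ is disclosed. Its input numbers are rational, queries are given as lists, and $L\ge n$ denotes the input length.

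If $g$ is a linear combination of order statistics, this problem is in coNP. Indeed, the orderings of the records cut $P$ into polytopes on which $g$ is linear. If $g$ is not constant, it differs at two vertices of these polytopes, and such vertices have polynomial bit length.

**Definition 2** *An instance has multiplicity at most $c$ if $P$ contains a database in which no value occurs more than $c$ times. It is duplicate-free if this holds with $c=1$.*

Call $y\in P$ *regular* if it lies in the relative interior of $P$ and any two records that are equal at $y$ are equal throughout $P$. Regular points are dense in $P$, and near each of them the order of the records does not change. Hence an instance is duplicate-free exactly when no two records are identical on $P$. As our aggregates are continuous, it also follows that telling the attacker a bound on the multiplicity does not change what is disclosed.

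An online auditor must answer or deny each query as it arrives. Since a denial may itself leak information, we use the following notion from [7].

**Definition 3** *An online auditor is simulatable if its decision depends only on the earlier queries and answers and on the new query.*

## 3 Related Works

Chin and Özsoyoğlu [2] audit SUM queries over the reals by linear algebra, and Kleinberg, Papadimitriou and Raghavan [8] show that the problem is coNP-hard for Boolean data. Simulatable auditors were introduced in [7], which also contains the idea of testing a finite list of representative answers. Distinct values are assumed by some earlier auditors for MAX and MIN queries [11]. All these works protect individual values. Sensitive sums are protected in [10], and the maximum and minimum in [14]. Our offline auditor extends that of [14] from $k\in\{1,n\}$ to every $k$.

Medians appear in [12] as queries and not as secrets. The works [4, 16] choose which uncertain items to probe in order to compute a quantile. There the possible inputs are not constrained by overlapping sums.

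Maximizing a quantile over a polytope is a form of the densest hemisphere and maximum feasible subsystem problems, which are NP-hard [6, 1]. Hardness of auditing with unlimited ties is therefore to be expected. These results give neither our algorithm for few ties nor hardness of exact disclosure without ties.

Two ideas come from the study of halfspace depth. Dyckerhoff and Mozharovskyi [3] compute depth by a recursion on hyperplanes, with an exponent that grows with the dimension. Our recursion is of this kind. The new point is that it needs only those hyperplanes whose contributions do not cancel, and that each of them uses up one tie. Its depth is therefore independent of the dimension. The pairing in Corollary 1 is a version, for polytopes, of the link between maximal depth and angular symmetry [13]. Finally, Theorem 3 uses the split-and-list technique of Williams [15].

## 4 Our Contributions

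We denote by $\text{Auditor}^{(k)}_{avg}$ an auditor that receives AVG queries and protects $y_{(k)}$. We freely use the fact that linear programs, affine hulls and relative interior points of rational polytopes can be computed in polynomial time.

### 4.1 Offline and Online $\text{Auditor}^{(k)}_{avg}$

**I. The proposed offline auditor:** We start with an example. Suppose that $y_4=y_5=50$ are determined and that $y_1,y_2,y_3$ have average 50. These three records cannot all be above 50 or all be below 50, so the median is disclosed. The number of records above 50 varies, but the tie absorbs the variation. Our auditor measures this variation and compares it with the number of ties.

We describe the method in a form that will be reused in Section 4.3. Let $R$ be a non-empty polytope and let $f_1,\dots,f_n$ be affine functions. We want to know whether the $k$-th smallest of the $f_j(y)$ is zero throughout $R$. Let $z(R)$ be the number of indices $j$ for which $f_j$ vanishes on $R$. A point in the relative interior of $R$ is *generic* if no other $f_j$ vanishes there. With $\operatorname{sgn}0=0$, put

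$$\sigma(y)=\sum_{j=1}^n\operatorname{sgn}f_j(y),\qquad \tau=n+1-2k,\qquad D(R)=\max_{y\text{ generic in }R}|\sigma(y)-\tau|.$$

**Lemma 1** *The $k$-th smallest of the $f_j$ is zero throughout $R$ if and only if $D(R)\le z(R)-1$.*

*Proof.* By continuity, it suffices to consider generic points. At such a point, $(n-z(R)-\sigma)/2$ functions are negative and $(n-z(R)+\sigma)/2$ are positive. The $k$-th smallest is zero exactly when these numbers are at most $k-1$ and $n-k$, respectively. Together, the two inequalities say that $|\sigma-\tau|\le z(R)-1$. □

We call $f_j$ *crossing* if it takes both signs on $R$. Its zero set in the affine hull of $R$ is then a hyperplane $H$ that meets the relative interior of $R$. We call $H$ a *wall*. The relative interior of $R\cap H$ is the intersection of $H$ with the relative interior of $R$.

Among the functions with wall $H$, some are positive on one side and the rest on the other. The *weight* $w(H)$ is the absolute difference of these two counts. A wall is *active* if $w(H)>0$.

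Each non-crossing function has constant sign on the relative interior of $R$. Let $\sigma_0(R)$ be the sum of these signs. On the relative interior we then have

$$\sigma(y)=\sigma_0(R)+\sum_{H\text{ active}}w(H)\,\varepsilon_H(y),\tag{1}$$

where $\varepsilon_H$ is $1$ on one side of $H$, $-1$ on the other side, and $0$ on $H$.

**Lemma 2** *If $R$ has no active wall, then $D(R)=|\sigma_0(R)-\tau|$. Otherwise,*

$$D(R)=\max_{H\text{ active}}\big(D(R\cap H)+w(H)\big).$$

*Proof.* The first claim follows from (1).

Let $H$ be active and let $\bar y$ be generic in $R\cap H$. Every $f_j$ that vanishes at $\bar y$ either vanishes on $R$ or has wall $H$. Hence the points of $R\setminus H$ near $\bar y$ are generic in $R$, and on the two sides of $H$ they give the values $\sigma(\bar y)\pm w(H)$. One of these is at distance $|\sigma(\bar y)-\tau|+w(H)$ from $\tau$. This proves the inequality $\ge$.

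Conversely, let $y$ be a generic point attaining $D(R)$. Choose $y'$ in the relative interior, strictly on the other side of some active wall, so that the segment from $y$ to $y'$ meets no intersection of two distinct walls. This is possible because each such intersection spans, together with $y$, a proper affine subspace of the affine hull of $R$.

Let $H$ be the first active wall that the segment meets, and let $\bar y$ be the meeting point. It lies on no other wall, so it is generic in $R\cap H$. By (1), $\sigma(y)=\sigma(\bar y)\pm w(H)$. Therefore $D(R)\le D(R\cap H)+w(H)$. □

Lemma 2 gives the following procedure, in which $\mathrm{Test}(R,b)$ decides whether $D(R)\le b$.

**Algorithm 1: Offline $\text{Auditor}^{(k)}_{avg}$**

```
Inputs: the queries, their answers, α, β, k;
Find a point of P, and let M be its k-th smallest entry;
Let f_j(y) = y_j − M for all j;
if Test(P, z(P) − 1) then output DISCLOSED else output NOT DISCLOSED;

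Test(R, b):
  if b < 0 then return FALSE;
  Minimize and maximize every f_j over R;
  Compute the walls, their weights, and σ_0(R);
  if no wall is active then return (|σ_0(R) − τ| ≤ b);
  for each active wall H do
    if not Test(R ∩ H, b − w(H)) then return FALSE;
  endfor
  return TRUE;
```

**Theorem 1** *Algorithm 1 decides whether $y_{(k)}$ is disclosed. On instances of multiplicity at most $c$, it solves $O(n^c)$ linear programs and runs in time $n^cL^{O(1)}$. In particular, for odd $n$ the median of a duplicate-free instance can be audited in polynomial time.*

*Proof.* If $y_{(k)}$ is constant on $P$, its value must be $M$. Correctness thus follows from Lemmas 1 and 2.

The records counted by $z(P)$ are equal in every consistent database, so $z(P)\le c$. Each call makes at most $n$ recursive calls, and each of them lowers $b$ by at least one. There are therefore at most $1+n+\dots+n^{c-1}$ calls with $b\ge0$. Each solves $2n$ linear programs, whose constraints are those of $P$ and some equations $y_j=M$.

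Two crossing functions have the same wall exactly when they are proportional on the affine hull of $R$, which is checked by Gaussian elimination. The affine hull of $P$ is given by the queries and the determined records, and that of $R\cap H$ is $H$. □

Without ties, the criterion is explicit. Given a determined record $i$, take $f_j=y_j-y_i$. Two crossing records $j,l$ form a *mirror pair* if $f_j=-\rho f_l$ on $P$ for some constant $\rho>0$.

**Corollary 1** *In a duplicate-free instance, $y_{(k)}$ is disclosed if and only if there are a determined record $i$ and an integer $r\ge0$ such that*

1. *the crossing records can be partitioned into $r$ mirror pairs, and*
2. *exactly $k-1-r$ records $j\ne i$ satisfy $y_j\le y_i$ throughout $P$.*

*Proof.* By Lemma 1, disclosure means that $z(P)=1$ and $D(P)=0$ for a suitable $M$. By Lemma 2, $D(P)=0$ means that no wall is active and $\sigma_0(P)=\tau$. The first requirement is condition 1. If $v$ records are as in condition 2, then $\sigma_0(P)=n-1-2r-2v$, which equals $\tau$ exactly when $v=k-1-r$. □

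For $k=n$ the two conditions force $r=0$, and we recover the criterion of [14].

**II. The proposed online auditor:** It is observed in [14] that a simulatable auditor for the maximum must deny every query, because all queried records might equal $\beta$. This obstacle disappears if the stored values are publicly known to be distinct, which we assume in this part.

Let $P$ be defined by the queries answered so far, let $Q$ be the new query, and put $P_a=\{y\in P:\mathrm{avg}_Q(y)=a\}$. We call an answer $a$ *unsafe* if $P_a$ contains a database with distinct values and $y_{(k)}$ is constant on $P_a$. A simulatable auditor that prevents disclosure must deny whenever an unsafe answer exists. The next lemma reduces the search for one to a short list.

**Lemma 3** *One can compute in polynomial time a list of $O(n^3)$ numbers that contains an unsafe answer if there is one.*

*Proof.* Let $[a_-,a_+]$ be the range of $\mathrm{avg}_Q$ on $P$. We may assume that $a_-<a_+$. Choose affine coordinates $(a,\xi)$ on the affine hull of $P$, with $a=\mathrm{avg}_Q(y)$. For $a_-<a<a_+$, the vector $\xi$ gives coordinates on the affine hull of $P_a$. Write

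$$y_j-y_i=\langle v_{ij},\xi\rangle+h_{ij}(a),$$

where $h_{ij}$ is affine. We declare the following numbers *critical*:

- $a_-$ and $a_+$;
- the endpoints of each non-empty interval $I_{ij}=\{\mathrm{avg}_Q(y):y\in P,\ y_j>y_i\}$;
- the root of each non-constant $h_{ij}$;
- the root of $h_{ij}+\rho h_{il}$, whenever this function is non-constant and $v_{ij}=-\rho v_{il}\neq0$ with $\rho>0$.

If $I_{ij}$ is non-empty, its endpoints are obtained by optimizing over $\{y\in P:y_j\ge y_i\}$. All critical numbers are thus computable in polynomial time.

Between consecutive critical numbers in $[a_-,a_+]$, none of the following properties of $P_a$ changes:

- two given records are identical;
- a given record is determined;
- $y_j>y_i$ is possible;
- two given records form a mirror pair about a determined record.

By Corollary 1, these properties decide whether $a$ is unsafe. It suffices to list the critical numbers in $[a_-,a_+]$ and the midpoints between consecutive ones. □

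**Algorithm 2: Simulatable online $\text{Auditor}^{(k)}_{avg}$**

```
Inputs: the answered queries, their answers, a new query Q, α, β, k;
for each a in the list of Lemma 3 do
  if no two records are identical on P_a then
    if Algorithm 1 outputs DISCLOSED on P_a then return DENY;
endfor
return the true answer;
```

**Theorem 2** *For databases with distinct values, Algorithm 2 is simulatable, runs in polynomial time, and never discloses $y_{(k)}$. It denies exactly when an unsafe answer exists. In particular, it answers whenever the incidence vectors of $Q$ and of the answered queries span no non-zero vector with at most two non-zero entries.*

*Proof.* The decision does not use the true answer, and Algorithm 1 is run only on duplicate-free instances. All claims but the last thus follow from Lemma 3 and Theorem 1.

For the last claim, suppose that $P_a$ contains a database with distinct values. Let $B$ be the set of records that are identically $\alpha$ or identically $\beta$ on $P_a$, so that $|B|\le2$. No non-zero vector in the span of the queries is supported on $B$. Hence the kernel of the query matrix projects onto $\mathbb R^B$.

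If $B$ were non-empty, we could therefore start at a relative interior point of $P_a$ and move the records of $B$ away from their bounds while staying in $P_a$. So $B$ is empty, and the query equations alone define the affine hull of $P_a$. The span contains no unit vector, so no record is determined. By Corollary 1, $a$ is not unsafe. □

### 4.2 Lower Bounds for the Median

**I. The cost of ties:** SETH [5] states that there is no $\delta>0$ for which satisfiability of CNF formulas with $N$ variables can be decided in time $O(2^{(1-\delta)N})$ for every fixed clause width. Under this hypothesis, the exponent $c+O(1)$ of Theorem 1 can be improved only in the additive constant.

**Theorem 3** *Assume SETH, and fix $c\ge2$ and $\epsilon>0$. No algorithm decides in time $O(L^{c-\epsilon})$ whether the median is disclosed, even for odd $n$ and multiplicity at most $c$.*

*Proof.* Given a formula of fixed clause width, split its $N$ variables into $c$ groups of almost equal size. We use the domain $[0,1]$ and create a record $y_{i,v}$ for each assignment $v$ to group $i$. We impose

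$$\sum_v y_{i,v}\le1\ \text{ for each group } i,\qquad \sum_i\ \sum_{v\text{ does not satisfy }C}y_{i,v}\le c-1\ \text{ for each clause } C.$$

Each inequality becomes an equation, and hence an AVG query, after adding $2c$ slack records of its own. Each slack record has a partner, and a further query fixes the sum of the two at $1/2$. Thus slacks and partners never exceed $1/2$, and the slacks of one inequality can have any total in $[0,c]$.

Let $M=1-1/c\ge1/2$. Only the records $y_{i,v}$ can exceed $M$, and at most one per group can do so. If $c$ records exceed $M$, their assignments together satisfy every clause, since otherwise the sum for some clause would exceed $cM=c-1$. Conversely, a satisfying assignment gives a consistent database with $c$ records equal to $1$.

Using singleton queries, add $c$ records equal to $M$, and let $n_0$ be the number of records so far. Then add $n_0-2c+1$ records with distinct fixed values in $(M,1)$. Now $n=2n_0-2c+1$ is odd, and the median is the $(n_0-c+1)$-th largest value. It is always at least $M$, and it exceeds $M$ exactly when $c$ of the $y_{i,v}$ do. Setting all $y_{i,v}=0$ is consistent. Hence the median is disclosed if and only if the formula is unsatisfiable.

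To check the multiplicity, use the $y_{i,v}$ and all but one slack of each inequality as free variables. Small positive $y_{i,v}$, with equal slacks within each inequality, give an interior point in these variables. All records that were not fixed by singleton queries are distinct non-constant affine functions of them. So only the $c$ copies of $M$ are identical on $P$.

The instance has length $2^{N/c}N^{O(1)}$ and can be written down in that time. An auditor with running time $O(L^{c-\epsilon})$ would therefore contradict SETH. □

**II. An even number of records:** The remaining lower bounds use 2-colourability of 3-uniform hypergraphs, which is NP-complete [9]. Given such a hypergraph on $d$ vertices with distinct edges, let $\ell_1,\dots,\ell_m$ be the linear forms $u_1,\dots,u_d$ together with $u_i+u_j+u_l$ for every edge $\{i,j,l\}$. No two of them are proportional. Put

$$K=\{u\in\mathbb R^d:|\ell_h(u)|\le1\text{ for all }h\},\qquad \mu=\min_h|\ell_h|,\qquad \psi=\mu-\min(\mu,1/3).$$

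The origin is an interior point of $K$.

**Lemma 4** *If the hypergraph is 2-colourable, then $\max_K\mu=1$. Otherwise, $\max_K\mu\le1/3$. Hence $\psi$ is constant on $K$ if and only if the hypergraph is not 2-colourable.*

*Proof.* A proper colouring $u\in\{-1,1\}^d$ makes every form equal to $\pm1$. Conversely, suppose that $u\in K$ and $\mu(u)>1/3$. Colour each vertex by the sign of its coordinate. A monochromatic edge would have $|\ell_h(u)|>1$, so the colouring is proper. Finally, $\psi(0)=0$. □

**Theorem 4** *For even $n$, deciding whether the median is disclosed is coNP-complete, even for duplicate-free instances whose queries have size at most four.*

*Proof.* Use the domain $[-1,1]$ and the $2m+2$ records

$$\ell_1,\ -\ell_1,\ \dots,\ \ell_m,\ -\ell_m,\ 1,\ -1/3.$$

They are enforced by queries $\{\ell_h,-\ell_h\}$ and $\{u_i,u_j,u_l,-(u_i+u_j+u_l)\}$ with answer $0$, and by two singleton queries. The consistent databases correspond exactly to the points of $K$, and no two records are identical on $K$.

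The upper half of the database consists of the $|\ell_h|$ and $1$, and its smallest value is $\mu$. The lower half consists of the $-|\ell_h|$ and $-1/3$, and its largest value is $-\min(\mu,1/3)$. The median is therefore $\psi/2$, and Lemma 4 gives hardness. Membership in coNP was shown in Section 2. □

If we delete the record $-1/3$, then $n$ is odd and the median is $\mu$. So it is NP-hard to compute the largest consistent median even for duplicate-free instances with odd $n$, where Algorithm 1 runs in polynomial time.

### 4.3 Auditors for Combinations of Quantiles

Let $S_k(y)=y_{(1)}+\dots+y_{(k)}$. Fix distinct rational levels $p_1,\dots,p_s\in(0,1)$ and put $k_i=\lceil p_in\rceil$. We consider aggregates of the form

$$g=\lambda_-y_{(1)}+\lambda_+y_{(n)}+\lambda_0S_n+\sum_{i=1}^s\big(\lambda_i\,y_{(k_i)}+\gamma_i\,S_{k_i}\big).\tag{2}$$

The coefficients are rational. They may depend on $n$, provided that they have $O(\log n)$ bits, are computable in polynomial time, and the sign of each $\gamma_i$ does not depend on $n$. We call level $i$ *bare* if $\gamma_i=0$, and in that case we require $\lambda_i\ne0$. We call $g$ *one-sided* if the non-zero $\gamma_i$ all have the same sign.

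We first give the auditor. It rests on the observation that disclosure leaves the concave part of $g$ with only polynomially many linear pieces.

**Lemma 5** *Let $g$ be one-sided. If it has no bare level, it can be audited in polynomial time. If it has one bare level, it can be audited in time $n^cL^{O(1)}$ on instances of multiplicity at most $c$.*

*Proof.* Replacing $g$ by $-g$ if necessary, assume that all $\gamma_i\ge0$. Since

$$S_k(y)=\max_{\theta\in\mathbb R}\Big(k\theta-\sum_j\max(\theta-y_j,0)\Big),$$

the function $\Phi=\sum_i\gamma_iS_{k_i}$ is concave. For the same reason, one linear program decides whether a given affine function dominates $\Phi$ on $P$.

Let $M$ be the value of $g$ at some point of $P$. In the expression $M-(g-\Phi)$, replace each of $y_{(1)}$, $y_{(n)}$ and the $y_{(k_i)}$ by a record, in all possible ways. This gives at most $n^{s+2}$ affine functions. Let $\mathcal F$ consist of those that dominate $\Phi$ on $P$.

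Suppose that $g$ is disclosed. Near any regular point, $\Phi$ equals one of the listed functions, and by concavity that function belongs to $\mathcal F$. Hence $\Phi=\min\mathcal F$ on $P$. It follows that $\Phi$ is affine on each region

$$R_\phi=\{y\in P:\phi(y)\le\phi'(y)\text{ for all }\phi'\in\mathcal F\},\qquad\phi\in\mathcal F.$$

A sum of concave functions is affine only if every summand is. So each $S_{k_i}$ with $\gamma_i>0$ is affine on $R_\phi$.

Let $T_i$ be a set of $k_i$ smallest records at a relative interior point of a non-empty $R_\phi$. The function $\sum_{j\in T_i}y_j-S_{k_i}$ is affine and non-negative on $R_\phi$, and it vanishes at that point. It therefore vanishes on $R_\phi$, which means that

$$y_j\le y_l\ \text{ on }R_\phi\quad\text{whenever }\gamma_i>0,\ j\in T_i,\ l\notin T_i.\tag{3}$$

The auditor computes $\mathcal F$ and tests (3) by linear programming. If $\mathcal F$ is empty or a test fails, then $g$ is not disclosed.

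Otherwise, on each region we have $S_{k_i}=\sum_{j\in T_i}y_j$ and $y_{(k_i)}=\max_{j\in T_i}y_j$ for all levels that are not bare. Subdivide the regions according to which records attain these maxima, $y_{(1)}$ and $y_{(n)}$. This gives polynomially many polytopes, and those of the same dimension as $P$ already cover $P$. It remains to test whether $g=M$ throughout each of them.

If no level is bare, $g$ is affine on the piece, and two linear programs suffice. If level $i$ is bare, then $g=\lambda_iy_{(k_i)}+h$ on the piece, with $h$ affine. We apply Lemma 1 and the procedure Test to $f_j=y_j-(M-h)/\lambda_i$. Functions that vanish on the piece vanish on all of $P$, so their records are identical on $P$. There are at most $c$ of them, and the running time follows as in Theorem 1. □

**Lemma 6** *If $g$ is not one-sided or has at least two bare levels, then auditing $g$ is coNP-hard on duplicate-free instances. If $g$ has a bare level, then auditing $g$ is coNP-hard on unrestricted instances.*

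*Proof.* We reduce from the problem in Lemma 4. Take $n=m^2$, where we may assume that $m$ is large. Scale $g$ so that its coefficients are integers. We will use positive integer multipliers smaller than $2^E$, with $E=O(\log n)$. Let $W=2^{E+1}$, and take the domain $[0,nW]$.

*Step 1: producing records.* A query consisting of one new record and some earlier ones forces the new record to be a constant of our choice minus their sum. Start with the free records $1+u_j$, and produce the auxiliary records

$$2^e(r\pm\ell_h),\qquad 0\le e<E,\quad r\in\{1,2\},\quad 1\le h\le m.$$

The records $r-\ell_h$ come from the free ones, and the remaining records $r+\ell_h$ come from these. The two records $2^e(1\pm\ell_h)$ and $2^e(2\pm\ell_h)$ yield $2^{e+1}(r\mp\ell_h)$.

The auxiliary records have constant sum. They are all non-negative exactly when $u\in K$, and they are then smaller than $W$. By binary expansion, one further query produces any record $C\pm\rho\ell_h$ with integer $0<\rho<2^E$. Singleton queries produce constants.

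*Step 2: placing clusters.* A *cluster* is a list of $O(m)$ offsets, each a constant or of the form $\pm\rho\ell_h$. The offsets must have constant sum, and absolute values below $W/2$ on $K$.

To attach a cluster to level $i$, we add $(k_i-1)W$ to its offsets. We reserve for the resulting records a block of consecutive ranks that contains $k_i$ in a position of our choice. Rank 1 goes to the constant $0$, and the next ranks go to the auxiliary records. Each unreserved rank $r$ goes to the constant $(r-1)W$.

The blocks have size $O(m\log n)=o(n)$. For large $m$ they are therefore disjoint, and they contain neither rank $n$ nor the rank of any level without a cluster. The consistent databases correspond exactly to the points of $K$, and every block keeps its reserved ranks on all of $K$. Since each block has constant sum, only the terms of (2) at levels with a cluster can vary. Up to constants, these terms can be evaluated within their clusters.

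*Step 3: one bare level, with ties.* Attach to a bare level $i$ the cluster consisting of all $\pm\ell_h$ and $m$ copies of $1/3$. Place $k_i$ at its $m$-th largest entry, which is $\max(\mu,1/3)=\psi+1/3$. Then $g$ is a constant plus $\lambda_i\psi$. This proves the second claim.

*Step 4: two levels, without ties.* Under the hypothesis of the first claim, we may renumber the levels so that $\gamma_1>0>\gamma_2$ or $\gamma_1=\gamma_2=0$. For $i=1,2$, attach to level $i$ the cluster of all $\pm\rho_i\ell_h$ and $\pm\rho_i'\ell_h$, with integers $0<\rho_i<\rho_i'$ chosen below. Add the two constants $\pm\rho_2/3$ to the second cluster.

Put $\nu_1=\mu$, $\nu_2=\min(\mu,1/3)$ and $\Sigma=\sum_h|\ell_h|$. The two middle offsets of cluster $i$ are $\pm\rho_i\nu_i$. Up to a constant, its lower half has sum $-(\rho_i+\rho_i')\Sigma$. So, up to a constant, level $i$ contributes

$$B_i\rho_i\nu_i-\gamma_i(\rho_i+\rho_i')\Sigma,$$

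where $B_i=-\lambda_i$ if $k_i$ is placed at the lower middle entry, and $B_i=\lambda_i+\gamma_i$ if it is placed at the upper one. These two options sum to $\gamma_i$, and they are non-zero when $\gamma_i=0$. We can therefore arrange that $B_1>0>B_2$.

Take $\rho_1=|B_2|$ and $\rho_2=B_1$. If $\gamma_1=\gamma_2=0$, take $\rho_i'=2\rho_i$. Otherwise, take

$$\rho_1'=A|\gamma_2|-\rho_1,\qquad \rho_2'=A\gamma_1-\rho_2,\qquad\text{where }A=2\max(\rho_1,\rho_2)+1.$$

In both cases $\rho_i'>\rho_i$, all multipliers have $O(\log n)$ bits, and the terms in $\Sigma$ cancel. Thus $g$ is a constant plus $\rho_1\rho_2\psi$, and Lemma 4 applies. No two records are the same affine function of $u$, so the instance is duplicate-free. □

Together with membership in coNP, the two lemmas give the classification.

**Theorem 5** *For every aggregate $g$ of the form (2), deciding whether AVG queries disclose $g$ has the following complexity.*

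| Form of $g$ | Duplicate-free instances | Unrestricted instances | Examples |
|---|---|---|---|
| one-sided, no bare level | polynomial | polynomial | range, mean of the top tenth |
| one-sided, one bare level | polynomial | coNP-complete | a quartile, mean minus a quartile |
| all others | coNP-complete | coNP-complete | interquartile range, two-sided trimmed or winsorized mean |

## 5 Conclusion

We studied when average queries fully disclose the median of a bounded database. For distinct values, offline auditing is polynomial for odd $n$ and coNP-complete for even $n$. For a single order statistic and multiplicity at most $c$, it takes time $n^cL^{O(1)}$, and under SETH the exponent is optimal up to an additive constant. We also gave a simulatable online auditor for a single order statistic of distinct values, and classified the combinations of quantiles and tail sums at fixed levels. Our auditors do not protect against approximate inference. The partial disclosure model, and online auditing in the presence of ties, are left for future work.
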